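# On the Cache Size Needed for Near-Maximal Coded Caching Gain in Large Combination Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(H,r,M,N)$ combination network every relay serves $K'=\binom{H-1}{r-1}$ users, and the coded caching gain is at most $K'$. This paper asks what fraction $u=1-M/N$ of the library can be left uncached if the gain is to be $K'-q+1$. Running an independent shared-link scheme at each relay gives $u=q/K'$. For fixed $r\ge2$ and $H,N\to\infty$, we show that the optimum is $(r/j+o(1))\,q/K'$ whenever $H^{j-1}\ll q\ll H^j$ for an integer $1\le j\le r-1$. Equivalently, the optimal max-link load is $u/r+(j+o(1))u^2/r^2$ for $H^{j-r}\ll u\ll H^{j+1-r}$. The converse allows arbitrary placement and delivery. It shows that the asymmetric coded placement of Wan, Ji, Piantanida and Tuninetti is asymptotically optimal for $q\ll H$. The ranges with $j\ge2$ are attained by a new linear placement.

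## I. Introduction

A caching system fills the users' memories before their requests are known (*placement*) and later sends whatever is still missing (*delivery*). For a single shared link, Maddah-Ali and Niesen (MAN) [1] arranged the placement so that one coded transmission serves many users. Their scheme, suitably refined, is optimal to within a factor of about 2 [2].

The *combination network* [3] puts $H$ cacheless relays between the server and the users, with one user for each set of $r$ relays. The cost of delivery is the load of the busiest link. The *coded caching gain* $g$ is the factor by which a scheme lowers this load relative to uncoded routing. It cannot exceed the number $K'$ of users per relay, and we write $g=K'-q+1$.

**Past Work (for combination networks).** Tang and Ramamoorthy [4], for $r\mid H$, and Zewail and Yener [5], in general, run a separate MAN scheme at each relay. This *baseline* attains gain $g$ with $1-M/N=q/K'$.

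Wan, Ji, Piantanida and Tuninetti [6] proposed to fix the gain and then minimize the cache. Their asymmetric placement is indexed by collections of $(r-1)$-sets of relays. At $q=1$ it meets the bound $R\ge(1-M/N)/r$, as does the scheme of [7]. For $q\ll H$ it leaves about $r$ times as much uncached as the baseline. For $r\ge3$ this advantage is lost once $q\gg H$ (Remark 1). The coded placement of [8] coincides with the baseline for $g\ge\binom{H-2}{r-2}+2$, and [9] gives constructions with low subpacketization.

The available converses are cut-set bounds [3], [6] and refinements that assume uncoded placement [10]. For $M/N\ge r/(r+1)$ the cut-set bounds give only $R\ge(1-M/N)/r$ (Remark 2). They therefore put no limit on how much the baseline's uncached fraction can be increased.

**Contributions.** We ask how large the benefit of a topology-dependent placement can be, measured as the ratio of its uncached fraction to that of the baseline at the same gain. For fixed $r$ and $H,N\to\infty$, the answer is a staircase:

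$$r,\quad \frac r2,\quad \frac r3,\quad\dots,\quad\frac r{r-1},$$

with the steps located at $q\asymp H,H^2,\dots,H^{r-2}$. This covers all gains $g=(1-o(1))K'$ outside those transition windows, and it gives the second-order term of the optimal load as $M/N\to1$. The scheme of [6] attains the first value. To our knowledge, no earlier scheme keeps the ratio above a constant larger than 1 in any of the later ranges, and no matching converse was known in any range.

Section II states the model and the results. Section III constructs the scheme, and Section IV proves the converse. Two counting lemmas are proved in the appendices.

## II. System Model and Main Results

We write $[n]=\{1,\dots,n\}$ and $\mathbb H(\cdot)$ for entropy. The notation $a\ll b$ means $a/b\to0$. Binomial coefficients with an out-of-range lower index are zero.

### A. System Model

The server holds independent uniform files $F_1,\dots,F_N$ of $B$ bits each. There are $H$ relays and $K=\binom Hr$ users, where $2\le r<H$. User $k$ is attached to its own $r$-set $\mathcal H_k$ of relays, and relay $h$ serves the set $\mathcal U_h$ of users. Put

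$$K'=\binom{H-1}{r-1},\qquad K''=\binom H{r-1},\qquad u=1-\frac MN .$$

User $k$ stores an arbitrary function $Z_k$ of the files, of at most $MB$ bits. Once the demands $(d_1,\dots,d_K)$ are announced, the server sends a function $X_h$ of the files to each relay $h$. The relay sends a function of $X_h$ to each of its users.

A load $R$ is achievable if, for every demand vector, each link carries at most $RB$ bits and each user $k$ recovers $F_{d_k}$ with error probability vanishing as $B\to\infty$. The infimum of the achievable loads is $R^\star(M)$.

Uncoded routing has load $Ku/H=K'u/r$. Accordingly, define

$$M^\star(g)=\inf\Big\{M\in[0,N]:R^\star(M)\le\frac{K'u}{rg}\Big\},\qquad \beta(q)=\frac{K'}q\Big(1-\frac{M^\star(K'-q+1)}N\Big).$$

Thus $\beta(q)$ is the best possible benefit over the baseline.

### B. Main Results

Theorems 1 and 2 are bounds for finite networks. Theorem 3 shows that they meet asymptotically.

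**Theorem 1 (achievability).** Let $j\in[r-1]$, $q\in[K']$ and $p\in\{0,\dots,H\}$, and put

$$\delta=\frac pH+\frac{e\,(q-1)\,H^{r-2}}{(K''-q+1)(p+1)^{j-1}} .$$

For every $N$,

$$1-\frac{M^\star(K'-q+1)}N\ \ge\ \frac rj\cdot\frac q{K''}\,(1-\delta).\tag{1}$$

For the converse, call disjoint nonempty sets of users $\mathcal C_1,\dots,\mathcal C_n$ *$j$-balanced classes* if they have the following property. Choose $k$ uniformly in $\mathcal C_s$, and then choose a $j$-subset of $\mathcal H_k$ uniformly. The law of this subset is the same for all $s$. Any subfamily of $j$-balanced classes is again $j$-balanced.

**Theorem 2 (converse).** Let $N\ge2$ and $j\in[r-1]$, and suppose that the network has $n\ge3$ $j$-balanced classes. If $y:=jnu/r\ge1$, then

$$R^\star(M)\ \ge\ \frac ur\Big(1+\frac{y-1}{n-1}\cdot\frac{N-1}{N+y-2}\Big).\tag{2}$$

**Lemma 1.** There are $\binom{r\lfloor H/r\rfloor-1}{r-1}$ classes that are $1$-balanced. If $H\ge2r^2$ and $j\in[r-1]$, there are at least $(H/2r)^{r-j}$ classes that are $j$-balanced.

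Lemma 1 is proved in Appendix A.

**Theorem 3 (optimality).** Fix $r\ge2$ and $j\in[r-1]$. Let $H\to\infty$ and $N\to\infty$, at any relative speed.

1. Suppose that $1\le q\ll H^j$, and that either $j=1$ or $q\gg H^{j-1}$. Then $\beta(q)\to r/j$.
2. Suppose that $H^{j-r}\ll u\ll H^{j+1-r}$. Then
$$R^\star(M)=\frac ur+\big(j+o(1)\big)\frac{u^2}{r^2}.\tag{3}$$

*Proof. Converse.* For $u>0$ let $\omega=rR^\star(M)/u-1$. The single-user cut-set bound gives $\omega\ge0$. Let $n_0$ be the number of $j$-balanced classes provided by Lemma 1. Then $n_0\sim K'$ for $j=1$, and $1/n_0=O(H^{j-r})$ for every $j$.

Apply Theorem 2 with $n=\min\{n_0,\lceil\sqrt N/u\rceil\}$. Since $y\le\sqrt N+1$, inequality (2) gives $y\le1+(1+o(1))n\omega$. This is also true if $y<1$. Divide by $n$ and use $1/n\le1/n_0+u/\sqrt N$ to obtain, uniformly in $u$,

$$u\le(1+o(1))\,\frac rj\Big(\omega+\frac1{n_0}\Big).\tag{4}$$

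In part 1, a gain of $K'-q+1$ means that

$$\omega\le\frac{q-1}{K'-q+1}=(1+o(1))\frac{q-1}{K'}.$$

If $j=1$ then $1/n_0\sim1/K'$, and if $q\gg H^{j-1}$ then $1/n_0\ll q/K'$. In both cases (4) gives $\limsup\beta(q)\le r/j$. In part 2 we have $1/n_0\ll u$, so (4) gives $\omega\ge(1-o(1))ju/r$.

*Achievability.* Let $q\ll H^j$ and take $p=\lfloor q^{1/j}\rfloor$ in Theorem 1. Then $\delta=O(q^{1/j}/H)\to0$ and $K''\sim K'$. Hence $\liminf\beta(q)\ge r/j$.

For part 2, fix $\kappa>0$ and take $q=\lceil(1+\kappa)juK''/r\rceil$, so that $1\ll q\ll H^j$. For large $H$ the right side of (1) exceeds $u$. Memory sharing with the point $(M,R)=(N,0)$ scales the load and the uncached fraction by the same factor, so it preserves the gain. Therefore

$$\omega\le\frac{q-1}{K'-q+1}=(1+\kappa+o(1))\frac{ju}r .$$

Letting $\kappa\to0$ finishes the proof. ∎

**Remark 1 (earlier schemes).** The point of [6, Thm. 1] with gain $K'-q+1$ has

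$$u=\frac{r\binom{K'-1}{q-1}}{\binom{K''-r}q+r\binom{K'-1}{q-1}} .$$

The denominator lies between $\binom{K''-r}q$ and $\binom{K''}q$. The benefit of this point therefore lies between $r\binom{K'}q/\binom{K''}q$ and $r\binom{K'}q/\binom{K''-r}q$.

Since $K'/K''=1-(r-1)/H$, the benefit tends to $r$ for $q\ll H$, which is optimal by Theorem 3. For $r\ge3$ and $q\gg H$ it tends to 0. For $r=4$, the limiting benefits are as follows.

| | $q\ll H$ | $H\ll q\ll H^2$ | $H^2\ll q\ll H^3$ |
|---|---|---|---|
| Baseline [4], [5] | 1 | 1 | 1 |
| Points of [6, Thm. 1] | 4 | 0 | 0 |
| Optimum (Theorem 3) | 4 | 2 | 4/3 |

**Remark 2 (earlier converses).** A cut through $x$ relays bounds $xR^\star$ from below by the optimal shared-link load of $\binom xr$ users. That load equals $u$ for $x=r$, and it never exceeds $u/(1-u)$ [2]. For $u\le1/(r+1)$, no such cut gives more than $u/r$, even if the exact shared-link tradeoff is used. In contrast, (4) with $j=r-1$ shows that, for every fixed $u\in(0,1]$,

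$$\liminf_{H,N\to\infty}R^\star\ \ge\ \frac ur+\frac{r-1}{r^2}\,u^2 .$$

**Remark 3 (transition windows).** If $q\asymp H^j$ with $j\in[r-2]$, the two halves of the proof above give

$$\frac r{j+1}-o(1)\le\beta(q)\le\frac rj+o(1).$$

We do not determine the limit inside these windows. We also leave open whether uncoded placement can reach $r/j$ for $j\ge2$.

## III. Proof of Theorem 1

In [6] a symbol is indexed by a collection of $q$ sets of $r-1$ relays. A relay transmits the symbol only if it belongs to none of these sets. When $q\gg H$, a typical collection covers every relay, so almost no symbol can be used.

We instead let a file be a polynomial of degree less than $j$ and give each relay one evaluation. A polynomial of this degree can be made to vanish at $j-1$ relays. This weakens the condition on the remaining relays enough to reach $q\ll H^j$.

### A. An Algebra Indexed by the Topology

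Let $\mathbb F$ be a finite field of characteristic 2 that contains distinct elements $\xi_1,\dots,\xi_H$. Introduce a variable $z_{\mathcal Y}$ for each $(r-1)$-set $\mathcal Y\subseteq[H]$ and a variable $t_h$ for each relay $h$. Let $\mathcal A$ be the commutative $\mathbb F$-algebra in these variables in which the square of every variable is zero.

The squarefree monomials form a basis of $\mathcal A$. Those of degree $a$ in $z$ and degree $b$ in $t$ span a space $\mathcal A_{a,b}$ of dimension $\binom{K''}a\binom Hb$. We write $t_{\mathcal S}=\prod_{h\in\mathcal S}t_h$, and we identify an element of $\mathcal A$ with the operator of multiplication by it.

Let $\partial_h$ be the linear map that deletes $t_h$ from each monomial containing it and annihilates the other monomials. Then $t_h\partial_h+\partial_ht_h=1$, and $\partial_h$ commutes with all other variables and with every $\partial_{h'}$. For $\mathcal D\subseteq[H]$ define

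$$\Theta_{\mathcal D}=\sum_{\mathcal Y\supseteq\mathcal D,\ |\mathcal Y|=r-1}z_{\mathcal Y}\prod_{x\in\mathcal Y\setminus\mathcal D}\partial_x .$$

Because the characteristic is 2,

$$t_h\Theta_{\mathcal D}+\Theta_{\mathcal D}t_h=\Theta_{\mathcal D\cup\{h\}}\qquad(h\notin\mathcal D).\tag{5}$$

Apply (5) once for each element of an $(r-1)$-set $\mathcal Y$, starting from $\mathcal D=\emptyset$. Since $\Theta_{\mathcal Y}=z_{\mathcal Y}$, this gives

$$z_{\mathcal Y}=\sum_{\mathcal S\subseteq\mathcal Y}t_{\mathcal S}\,\Theta_\emptyset\,t_{\mathcal Y\setminus\mathcal S}.\tag{6}$$

The operator $\Theta_\emptyset$ is a transposed form of the multicast sum in the multi-access scheme of [11]. Here it is used to design the placement.

Relay $h$ will work modulo the subspace

$$\mathcal M_h=t_h\mathcal A+\sum_{\mathcal S\subseteq[H],\ |\mathcal S|\le r-j-1}t_{\mathcal S}\,\Theta_{\{h\}}\mathcal A .\tag{7}$$

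Each operator in (7) is homogeneous, so $\mathcal M_h$ is the direct sum of its intersections with the spaces $\mathcal A_{a,b}$.

**Example 1 ($j=1$, $p=0$).** The space $\mathcal M_h\cap\mathcal A_{q,0}$ is spanned by the monomials that contain some $z_{\mathcal Y}$ with $h\in\mathcal Y$. Relay $h$ therefore retains exactly the collections that avoid $h$. This is the rule of [6].

**Example 2 ($r=3$, $j=2$).** Now $\mathcal M_a=t_a\mathcal A+\Theta_{\{a\}}\mathcal A$. Consider the user attached to relays $h,a,b$. For any $v$, identity (5) gives

$$z_{\{a,b\}}v=v_a+v_b,\qquad v_a=\Theta_{\{a\}}t_bv\in\mathcal M_a,\qquad v_b=t_b\Theta_{\{a\}}v\in\mathcal M_b .$$

The polynomial

$$F(\xi)=\frac{\xi-\xi_b}{\xi_h-\xi_b}\,v_a+\frac{\xi-\xi_a}{\xi_h-\xi_a}\,v_b$$

has degree at most one. It takes the value $z_{\{a,b\}}v$ at relay $h$, and it is invisible to relays $a$ and $b$. So the user can leave this direction of the file uncached without disturbing its other two relays.

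The splitting $v_a+v_b$ is a MAN scheme used as a storage code on a graph, a correspondence noted in [12]. The next lemma extends the example to all $r$ and $j$.

**Lemma 2.** Let $h\in\mathcal H_k$, $\mathcal Y=\mathcal H_k\setminus\{h\}$ and $v\in\mathcal A_{q-1,p}$. There is a polynomial $F(\xi)$ of degree less than $j$, with coefficients in $\mathcal A_{q,p}$, such that

$$F(\xi_h)=z_{\mathcal Y}v\qquad\text{and}\qquad F(\xi_x)\in\mathcal M_x\ \text{ for all }x\in\mathcal Y.$$

*Proof.* By (6), $z_{\mathcal Y}v=\sum_{\mathcal S\subseteq\mathcal Y}v_{\mathcal S}$, where

$$v_{\mathcal S}=t_{\mathcal S}\Theta_\emptyset t_{\mathcal Y\setminus\mathcal S}\,v\in\mathcal A_{q,p}.$$

Let $\mathcal E_{\mathcal S}=\{x\in\mathcal Y:v_{\mathcal S}\notin\mathcal M_x\}$. If $x\in\mathcal S$, then $v_{\mathcal S}\in t_x\mathcal A\subseteq\mathcal M_x$. Hence $\mathcal E_{\mathcal S}\subseteq\mathcal Y\setminus\mathcal S$. We claim that $|\mathcal E_{\mathcal S}|\le j-1$.

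- If $|\mathcal S|\ge r-j$, then $|\mathcal Y\setminus\mathcal S|\le j-1$, and the claim follows.
- If $|\mathcal S|\le r-j-1$, take $x\in\mathcal Y\setminus\mathcal S$ and put $v'=t_{\mathcal Y\setminus(\mathcal S\cup\{x\})}v$. By (5),
$$v_{\mathcal S}=t_xt_{\mathcal S}\Theta_\emptyset v'+t_{\mathcal S}\Theta_{\{x\}}v'\in\mathcal M_x .$$
So $\mathcal E_{\mathcal S}$ is empty in this case.

The polynomial

$$F(\xi)=\sum_{\mathcal S\subseteq\mathcal Y}v_{\mathcal S}\prod_{x\in\mathcal E_{\mathcal S}}\frac{\xi-\xi_x}{\xi_h-\xi_x}$$

therefore has degree less than $j$, and $F(\xi_h)=z_{\mathcal Y}v$. At $\xi_x$ with $x\in\mathcal Y$, each summand either vanishes or lies in $\mathcal M_x$. ∎

### B. Caching Scheme

Let $\mathcal V$ be the space of polynomials of degree less than $j$ with coefficients in $\mathcal A_{q,p}$. Its dimension is

$$\Lambda=j\binom{K''}q\binom Hp .$$

We regard each file $F_i$ as an element of $\mathcal V$. Longer files are cut into stripes of $\Lambda$ symbols, and each stripe is treated in the same way.

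**Subfiles.** Fix a relay $h$. The variables $z_{\mathcal Y}$ with $h\notin\mathcal Y$ correspond bijectively to the users $k\in\mathcal U_h$, through $\mathcal Y=\mathcal H_k\setminus\{h\}$. Let $\mathcal A^h$ be the subalgebra that they generate. It has the basis

$$z_{\mathcal T}=\prod_{k\in\mathcal T}z_{\mathcal H_k\setminus\{h\}},\qquad\mathcal T\subseteq\mathcal U_h .$$

Write $\mathcal A=\mathcal A^h\otimes\mathcal A'$, where $\mathcal A'$ is generated by the remaining variables. All the operators in (7) act on the factor $\mathcal A'$ alone. Consequently, for a bigraded subspace $\mathcal M'\subseteq\mathcal A'$,

$$\mathcal M_h=\mathcal A^h\otimes\mathcal M',\qquad \mathcal A/\mathcal M_h=\mathcal A^h\otimes(\mathcal A'/\mathcal M').\tag{8}$$

The *share* of file $i$ at relay $h$ can thus be written uniquely as

$$F_i(\xi_h)\bmod\mathcal M_h=\sum_{\mathcal T\subseteq\mathcal U_h,\ |\mathcal T|\le q}z_{\mathcal T}\otimes f^h_{i,\mathcal T}.$$

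The subfile $f^h_{i,\mathcal T}$ lies in the part of $\mathcal A'/\mathcal M'$ of bidegree $(q-|\mathcal T|,p)$. Its length $w_{|\mathcal T|}$ depends only on $|\mathcal T|$, and by symmetry it does not depend on $h$.

For a user $k$ and a relay $h\in\mathcal H_k$, call $f^h_{i,\mathcal T}$ *known* if $k\notin\mathcal T$ and *wanted* if $k\in\mathcal T$. The wanted subfiles of one file at one relay have total length

$$D=\sum_{a=1}^q\binom{K'-1}{a-1}w_a .$$

**Placement phase.** Fix a user $k$ and a relay $h\in\mathcal H_k$, and let $\mathcal Y=\mathcal H_k\setminus\{h\}$. By (8), the image of $z_{\mathcal Y}\mathcal A_{q-1,p}$ modulo $\mathcal M_h$ consists exactly of the shares whose known subfiles are all zero.

Lemma 2 therefore provides a file with the following properties: its wanted subfiles at $h$ take any prescribed values, its known subfiles at $h$ are zero, and its shares at the other relays of $k$ are zero. By summing such files over $h\in\mathcal H_k$, we can prescribe all $rD$ wanted symbols of user $k$ while keeping all its known subfiles zero.

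Hence there is a subspace $\mathcal V_k\subseteq\mathcal V$ of dimension $rD$ on which all known subfiles vanish and on which the map to the wanted symbols is bijective. User $k$ stores

$$Z_k=(F_i\bmod\mathcal V_k:\ i\in[N]).$$

This takes $\Lambda-rD$ symbols per file, so

$$u=rD/\Lambda.\tag{9}$$

The cache determines every known subfile, because these vanish on $\mathcal V_k$. The cache and the wanted subfiles of $F_i$ together determine $F_i$. Indeed, two files that agree on both differ by an element of $\mathcal V_k$ whose wanted symbols are zero, and that element is 0.

**Delivery phase.** Each relay runs MAN delivery on its shares, as in [5]. For every $\mathcal T\subseteq\mathcal U_h$ with $|\mathcal T|\le q-1$, the server sends

$$W^h_{\mathcal T}=\sum_{k\in\mathcal U_h\setminus\mathcal T}f^h_{d_k,\mathcal T\cup\{k\}}$$

to relay $h$, which forwards it to the users in $\mathcal U_h\setminus\mathcal T$. Each of these users knows every summand except its own. It therefore obtains all the wanted subfiles of its requested file, and decodes without error.

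**Max-link load.** No link carries more than

$$\sum_{a=1}^q\binom{K'}{a-1}w_a=\sum_{a=1}^q\frac{K'}{K'-a+1}\binom{K'-1}{a-1}w_a\le\frac{K'D}{K'-q+1}$$

symbols. By (9), the load is at most $K'u/\big(r(K'-q+1)\big)$. So the gain is at least $K'-q+1$. It remains to bound $D$, which is done in Appendix B.

**Lemma 3.** $D\ge\binom{K''-1}{q-1}\binom Hp(1-\delta)$.

Substituting Lemma 3 into (9) gives $u\ge\frac rj\cdot\frac q{K''}(1-\delta)$. This proves Theorem 1. ∎

## IV. Proof of Theorem 2

We use staggered demands and a telescoping sum, an idea from the shared-link converse of Yu, Maddah-Ali and Avestimehr [2, Thm. 4]. The new step is to replace single users by balanced classes, and to run the argument on all $j$-sets of relays at once.

We need Han's inequality [13] in the following form. For any random variables $Y_1,\dots,Y_r$ and $\Omega$, the average of $\mathbb H(Y_{\mathcal J}\mid\Omega)$ over the $j$-subsets $\mathcal J\subseteq[r]$ is at least $\frac jr\mathbb H(Y_{[r]}\mid\Omega)$.

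Fix the network and an achievable load $R$. The terms $o(B)$ below come from Fano's inequality. Let $\mathbf F$ denote the whole library, so that $\mathbb H(\mathbf F\mid Z_k)\ge NuB$. Define

$$\gamma_s=\frac1{NB}\sum_{i\in[N]}\mathbb E_{k\in\mathcal C_s}\,\mathbb H(F_i\mid Z_k),$$

where $k$ is uniform in $\mathcal C_s$. Subadditivity gives $\gamma_s\ge u$. Number the classes so that $\gamma_1$ is the smallest of these numbers.

**Demands.** Let $L\ge1$ be an integer and put $\alpha=\lceil(N-1)/L\rceil$. Fix $i\in[N]$. Partition the other files into blocks $\mathcal B_1,\dots,\mathcal B_L$ with

$$\alpha\ge|\mathcal B_1|\ge\dots\ge|\mathcal B_L|\ge0 .$$

Consider $n+L-1$ rounds, each consisting of $\alpha$ demand vectors. In round $s+l-1$, where $s\in[n]$ and $l\in[L]$, the users of $\mathcal C_s$ request the files of $\mathcal B_l$ one after another. Every request not specified in this way is for $F_i$.

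Let $X^\tau_{\mathcal J}$ collect the messages sent to the relays in $\mathcal J$ during round $\tau$, and let $X^{<\tau}_{\mathcal J}$ collect those of all earlier rounds. Let $G_l$ consist of $F_i$ and the files in $\mathcal B_1,\dots,\mathcal B_{l-1}$. With $\mathcal J$ drawn from the common law of the balanced classes, set

$$S=\mathbb E_{\mathcal J}\sum_{l=1}^L\sum_{s=1}^n\mathbb H\big(X^{s+l-1}_{\mathcal J}\,\big|\,X^{<s+l-1}_{\mathcal J},G_l\big).$$

**Upper bound on $S$.** For fixed $\mathcal J$ and $l$, the chain rule bounds the sum over $s$ by $\mathbb H(\mathbf F\mid G_l)=B\sum_{l'\ge l}|\mathcal B_{l'}|$. The block sizes are nonincreasing, so

$$S\le B\sum_{l=1}^Ll\,|\mathcal B_l|\le B(N-1)\frac{L+1}2 .\tag{10}$$

**Lower bound on $S$.** In the terms with a given $s$, generate $\mathcal J$ by drawing $k\in\mathcal C_s$ and then a $j$-subset of $\mathcal H_k$. For this $s$ and $k$, put

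$$\Omega_l=\big(Z_k,\ G_l,\ X^{<s+l-1}_{\mathcal H_k}\big),\qquad l\in[L+1].$$

For $\mathcal J\subseteq\mathcal H_k$, the tuple $\Omega_l$ contains the conditioning variables of the $(s,l)$ term of $S$. Conditioning reduces entropy, so Han's inequality bounds the average of that term over $\mathcal J\subseteq\mathcal H_k$ from below by

$$\frac jr\,\mathbb H\big(X^{s+l-1}_{\mathcal H_k}\mid\Omega_l\big)\ \ge\ \frac jr\,\mathbb H(\Omega_{l+1}\mid\Omega_l)-o(B).$$

The last step holds because user $k$ decodes $\mathcal B_l$ in round $s+l-1$.

The tuples $\Omega_l$ are nested, and $\Omega_{L+1}$ contains the whole library. Hence

$$\sum_{l=1}^L\mathbb H(\Omega_{l+1}\mid\Omega_l)=\mathbb H(\mathbf F\mid\Omega_1)=\mathbb H(\mathbf F\mid Z_k)-\mathbb H(F_i\mid Z_k)-\mathbb H\big(X^{<s}_{\mathcal H_k}\mid Z_k,F_i\big).\tag{11}$$

In each of the $(s-1)\alpha$ demand vectors before round $s$, user $k$ requests $F_i$. The corresponding messages $X_{\mathcal H_k}$ therefore satisfy

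$$\mathbb H(X_{\mathcal H_k}\mid Z_k,F_i)=\mathbb H(X_{\mathcal H_k}\mid Z_k)-I(X_{\mathcal H_k};F_i\mid Z_k)\le rRB-\mathbb H(F_i\mid Z_k)+o(B).$$

Substitute this into (11), average over $k\in\mathcal C_s$, and sum over $s$. Then compare with (10) and average over $i$. The result is

$$\frac jr\Big[nNu-\alpha\binom n2rR+\sum_{s=1}^n\big((s-1)\alpha-1\big)\gamma_s\Big]\le(N-1)\frac{L+1}2+o(1).$$

The coefficient of $\gamma_s$ is nonnegative for $s\ge2$. The coefficients sum to $\alpha\binom n2-n$, which is nonnegative because $n\ge3$. Since $\gamma_s\ge\gamma_1\ge u$, the sum over $s$ is at least $\big(\alpha\binom n2-n\big)u$. Letting $B\to\infty$ and rearranging, we obtain

$$\frac{\alpha\,n(n-1)}{N-1}\,(rR-u)\ \ge\ 2nu-\frac rj(L+1)=\frac rj\,(2y-L-1).\tag{12}$$

**Choice of $L$.** Take $L=\lfloor y\rfloor$. Then

$$L(2y-L-1)-y(y-1)=(y-L)(L+1-y)\ge0 .$$

Multiplying (12) by $L$ and using $ry/j=nu$ gives

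$$\frac{\alpha L}{N-1}\,(n-1)(rR-u)\ge u(y-1)\ge0 .$$

Finally, $\alpha L\le N+L-2\le N+y-2$, and (2) follows. ∎

**Remark 4 (small libraries).** Suppose that $N\ge2$ is fixed, that $H\to\infty$, and that $u$ is as in part 2 of Theorem 3. Take $L=N-1$ and $n=\lceil rN/(ju)\rceil$ in (12). This gives

$$rR^\star-u\ge\Big(1-\frac1N-o(1)\Big)\frac{ju^2}r .$$

Theorem 1 holds for all $N$. So the coefficient of $u^2/r^2$ in (3) then lies between $j(1-1/N)-o(1)$ and $j+o(1)$.

## Appendix A. Proof of Lemma 1

Put $H'=r\lfloor H/r\rfloor$. Baranyai's theorem [14] states that, when $r\mid H'$, the $r$-subsets of $[H']$ can be partitioned into $\binom{H'-1}{r-1}$ families, each of which is a partition of $[H']$. In every such family, a uniform relay of a uniform user is uniform on $[H']$. These families are therefore $1$-balanced.

Now let $H\ge2r^2$, and choose a power of two $m$ with $H/(2r)<m\le H/r$. Then $m>r$. Label $rm$ of the relays by $[r]\times\mathbb F_m$, and identify a word $c\in\mathbb F_m^r$ with the user attached to $\{(a,c_a):a\in[r]\}$.

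Take as classes the $m^{r-j}$ cosets of a Reed–Solomon code of length $r$ and dimension $j$. Any $j$ coordinates of a uniform word in a coset are uniform on $\mathbb F_m^j$. So these classes are $j$-balanced. ∎

## Appendix B. Proof of Lemma 3

Fix $k$ and $h\in\mathcal H_k$, and let $\mathcal Y=\mathcal H_k\setminus\{h\}$. The number $D$ is the dimension of the image of $z_{\mathcal Y}\mathcal A_{q-1,p}$ modulo $\mathcal M_h$. The space $z_{\mathcal Y}\mathcal A_{q-1,p}$ has dimension $\binom{K''-1}{q-1}\binom Hp$.

By (8), $z_{\mathcal Y}\mathcal A\cap\mathcal M_h=z_{\mathcal Y}\mathcal M_h$. The operator $\Theta_{\{h\}}$ changes the bidegree by $(1,-(r-2))$. So the part of $z_{\mathcal Y}\mathcal M_h$ of bidegree $(q,p)$ is the sum of the following spaces:

- the space $t_hz_{\mathcal Y}\mathcal A_{q-1,p-1}$, of dimension $\binom{K''-1}{q-1}\binom{H-1}{p-1}$;
- for each $\mathcal S$ of size $b\le r-j-1$, the space $t_{\mathcal S}\Theta_{\{h\}}z_{\mathcal Y}\mathcal A_{q-2,\,p+r-2-b}$, of dimension at most $\binom{K''-1}{q-2}\binom H{p+r-2-b}$.

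Relative to $\binom{K''-1}{q-1}\binom Hp$, the total dimension is at most

$$\frac pH+\frac{q-1}{K''-q+1}\sum_{b=0}^{r-j-1}\binom Hb\frac{\binom H{p+r-2-b}}{\binom Hp}.$$

For $a\ge0$ we have $\binom H{p+a}/\binom Hp\le\big(H/(p+1)\big)^a$. Also $r-2-b\ge j-1$ throughout the sum. Hence the sum is at most

$$\sum_{b=0}^{r-j-1}\frac{H^b}{b!}\cdot\frac{H^{r-2-b}}{(p+1)^{j-1}}\le\frac{e\,H^{r-2}}{(p+1)^{j-1}} .$$

The relative dimension lost in the quotient is therefore at most $\delta$. ∎
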